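# Conditional-Sample Debiasing and Tree Covers for Fixed-Accuracy Wasserstein Distance Estimation on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unknown laws $P,Q$, each with at most $k$ atoms, live on a known graph whose shortest-path metric is truncated at $1$. In the worst case, the plug-in estimator needs order $k$ samples to estimate $W_p(P,Q)$ to a fixed additive accuracy $\varepsilon$. For total variation, order $k/\log k$ samples suffice. We determine which graph classes share this logarithmic saving.

With arbitrary edge lengths, $O_\varepsilon(k/\log k)$ samples suffice throughout a class, for every fixed $\varepsilon$, if and only if the class excludes a minor. This covers planar graphs and graphs of bounded treewidth. With all edge lengths equal to $1/r$, and for a class closed under subgraphs and disjoint unions, the law holds for every fixed $r$ and $\varepsilon$ if and only if the class has bounded expansion. Both statements hold for every fixed $p\ge1$, with unknown supports and graphs of any size.

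The estimator simulates conditional samples by signed reweighting of ordinary ones. The same method estimates two general kinds of quantity to fixed accuracy from $O(k/\log k)$ samples. One is the value of a stochastic concave program over $[0,1]^k$ whose scenario functions are bounded, Lipschitz, and depend on boundedly many coordinates. The other is any bounded $\ell_1$-Lipschitz functional of a law on $k$ symbols that can be estimated from boundedly many adaptive conditional samples.

The constants grow rapidly as $\varepsilon\downarrow0$. The results do not determine the Euclidean minimax rate, where the accuracy vanishes.

## 1 Problem, sample sizes, and objective

Let $(X,d_X)$ be a known finite metric space with $d_X\le1$, and let $p\ge1$. For laws $P,Q$ on $X$,

$$W_p(P,Q)^p:=\min_{\pi\in\Pi(P,Q)}\sum_{x,y}d_X(x,y)^p\,\pi(x,y).$$

The data are $N$ independent draws from each law. For $k\ge2$ and $\varepsilon\in(0,1)$, set

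$$N_p(X,k,\varepsilon):=\min\Big\{N:\ \inf_{\widehat W}\ \sup_{|\operatorname{supp}P|,\,|\operatorname{supp}Q|\le k}\mathbb E\,|\widehat W-W_p(P,Q)|\le\varepsilon\Big\}.$$

Estimators may be randomized. By Jensen's inequality this does not change the infimum.

The plug-in estimator gives $N_p\lesssim_{p,\varepsilon}k$ on every space. On a discrete space $W_p^p$ is total variation, and $N_p\asymp_{p,\varepsilon}k/\log k$ for small fixed $\varepsilon$ [20, 10]. Such savings are known for additive Lipschitz functionals [9]. They are also known for $W_1$ on trees, which is a sum over edges [21]; see [6] for earlier bounds. In Euclidean space there is a lower bound of order $(N\log N)^{-1/d}$ [16], and the bounds in [11] match up to logarithms.

The manuscript [1] seeks the logarithmic saving for general Kantorovich programs. It obtains it for weighted sums of total variations, for minima over finite catalogs of trees, and for trees with few shortcuts. It names a large cycle space as the remaining obstacle [1, Remark 6.11]. We ask exactly where the saving stops, as a function of the underlying graph.

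Give a finite graph $G$ positive edge lengths, let $d_G$ be its shortest-path metric, and put $d_X=\min(d_G,1)$ on its vertices. The truncation has no effect if the diameter is at most $1$. For a class $\mathcal G$ of graphs, define two worst-case sample sizes:

- $N^{\rm wt}_{\mathcal G,p}(k,\varepsilon)$ is the supremum of $N_p(X,k,\varepsilon)$ over $G\in\mathcal G$ and all edge lengths.
- $N^{(r)}_{\mathcal G,p}(k,\varepsilon)$ is the supremum over $G\in\mathcal G$ when every edge has length $1/r$, for an integer $r\ge1$.

A class *excludes a minor* if some graph is a minor of none of its members. Call $J$ a *depth-$r$ topological minor* of $G$ if $G$ contains a subdivision of $J$ in which each edge becomes a path with at most $r$ edges. A class has *bounded expansion* if, for each $r$, the depth-$r$ topological minors of its members have bounded average degree [15].

In both theorems, $p\ge1$ is fixed and $c_0>0$ is an absolute constant.

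**Theorem 1.1 (Excluded-minor dichotomy).** *Let $\mathcal G$ be any class of finite graphs.*

*(a) If $\mathcal G$ excludes a minor, then for every $\varepsilon\in(0,1)$ and $k\ge2$,*

$$N^{\rm wt}_{\mathcal G,p}(k,\varepsilon)\le C_{\mathcal G,p,\varepsilon}\,\frac{k}{\log k}.$$

*(b) Otherwise, $N^{\rm wt}_{\mathcal G,p}(k,c_0/p)\big/(k/\log k)\to\infty$ as $k\to\infty$.*

**Theorem 1.2 (Bounded-expansion dichotomy).** *Let $\mathcal G$ be closed under subgraphs and disjoint unions.*

*(a) If $\mathcal G$ has bounded expansion, then for every $r\ge1$, $\varepsilon\in(0,1)$ and $k\ge2$,*

$$N^{(r)}_{\mathcal G,p}(k,\varepsilon)\le C_{\mathcal G,r,p,\varepsilon}\,\frac{k}{\log k}.$$

*(b) Otherwise, there is an $r$ for which $N^{(r)}_{\mathcal G,p}(k,c_0/p)\big/(k/\log k)\to\infty$ as $k\to\infty$.*

If $\mathcal G$ contains arbitrarily large graphs, both settings include all finite discrete spaces. The order $k/\log k$ in (a) is then optimal for small $\varepsilon$.

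At fixed accuracy, therefore, the size of the cycle space is irrelevant. Planar triangulations satisfy Theorem 1.1(a), and bounded-degree expanders satisfy Theorem 1.2(a). What destroys the law is a dense graph that the edge lengths can bring within bounded distance.

### 1.1 What is proved here

The argument has four parts.

(i) Section 2 simulates adaptive conditional samples from ordinary samples, for sets whose mass is as small as order $1/(N\log N)$. This gives a general conversion of bounded-query algorithms into estimators with $O(k/\log k)$ samples (Theorem 2.3). It needs neither symmetry nor additivity.

(ii) Section 3 applies the simulation to a local form of stochastic gradient ascent. The values of all sparse stochastic concave programs obey the $k/\log k$ law (Theorem 3.1).

(iii) Section 4 shows that the Kantorovich dual is approximately such a program whenever distances can be routed through boundedly many hubs per point. Tree covers and weak coloring orders provide the hubs.

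(iv) Section 5 builds hard instances from subgraphs of any graph of large average degree. This proves both converses.

The proofs use two results from graph theory, stated in Section 4.2, and the Poisson Poincaré inequality.

## 2 Conditional-sample debiasing

### 2.1 Query algorithms and signed weights

We use the conditional sampling model of [2, 3]. Let $\Omega$ be a finite set. A *$q$-query algorithm* draws a seed $\xi$ from a known law. At step $i\le q$ it selects a nonempty set $A_i\subset\Omega$ as a function of the history $(\xi,x_1,\dots,x_{i-1})$, and receives a point $x_i\in A_i$. Its output is a function $g$ of the complete history.

Given finite measures $\nu_1,\dots,\nu_q$ on $\Omega$, the *ideal run* draws $x_i$ from $\nu_i(\cdot\mid A_i)$. We assume that $\nu_i(A_i)>0$ almost surely in this run, and write $\mathbb E^\circ$ for its expectation. Put

$$\kappa_i(x):=\mathbb E^\circ\frac{\mathbf 1\{x\in A_i\}}{\nu_i(A_i)}.$$

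Then $x_i$ has law $\kappa_i\nu_i$, so $\sum_x\kappa_i(x)\nu_i(x)=1$. We call $\max_x\kappa_i(x)$ the *congestion* of step $i$.

A light query set will usually contain no observation. We compensate with the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu [17], whose calculation we recall.

**Lemma 2.1 (Signed weights).** *Let $\rho,\lambda_0>0$ and $b=\rho^2/\lambda_0$. There is a sequence $(w(j))_{j\ge0}$ with*

$$w(0)=0,\qquad |w(j)|\le e^{b},\qquad (j+1)\,|w(j+1)-w(j)|\le e^{2b},$$

*such that $\bar w(\lambda):=\mathbb E\,w(\mathrm{Poi}(\lambda))$ satisfies*

$$|\bar w(\lambda)|\le1+e^{-\rho}\quad(\lambda\ge0),\qquad |\bar w(\lambda)-1|\le2e^{-\rho}\quad(\lambda\ge\lambda_0).$$

*Proof.* Let $t=\rho/\lambda_0$, let $R\sim\mathrm{Poi}(\rho)$, and set $w(j)=1-(-t)^j\,\mathbb P(R\ge j)$. Since $\mathbb P(R\ge j)\le\mathbb E\binom Rj=\rho^j/j!$, we have $|w(j)-1|\le b^j/j!$. Together with $j+1\le2^j$, this gives the bounds on $w$.

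For $y\ge0$, Taylor's formula reads

$$\sum_{j\le R}\frac{(-y)^j}{j!}-e^{-y}=\int_0^y\frac{(-u)^R}{R!}\,e^{u-y}\,du.$$

Also $\mathbb E[(-u)^R/R!]=e^{-\rho}J_0(2\sqrt{u\rho})$, and the Bessel function $J_0$ is bounded by $1$ on the real line. Taking expectations with $y=t\lambda$ gives

$$\big|\bar w(\lambda)-1+e^{-(1+t)\lambda}\big|\le e^{-\rho}.$$

Both bounds on $\bar w$ follow. □

We always take $\rho=\log(4q/\delta)$ for some $\delta\in(0,1)$. Then any product of at most $q$ values of $\bar w$ satisfies

$$\Big|\prod_i\bar w(\lambda_i)\Big|\le2,\qquad\text{and}\qquad\Big|\prod_i\bar w(\lambda_i)-1\Big|\le\delta\ \text{ if all }\lambda_i\ge\lambda_0.\tag{2.1}$$

### 2.2 The simulation

Let $n_i(x)\sim\mathrm{Poi}(m\nu_i(x))$ be independent counts, for $i\le q$ and $x\in\Omega$. If the history $\mathsf h$ leads to the query $A$ at step $i$, put

$$\widehat K_i(\mathsf h,x):=w(n_i(A))\,\frac{n_i(x)}{n_i(A)}\,\mathbf 1\{x\in A\},$$

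with value zero when $n_i(A)=0$. View $\widehat K_i$ as a signed kernel that appends $x$ to the history. With $\sigma$ the law of the seed, define

$$\widehat g:=\sigma\widehat K_1\cdots\widehat K_q\,g.$$

In words, answer the $i$th query with a uniformly chosen point of the $i$th sample in $A_i$. Multiply the output by the weights $w(n_i(A_i))$, and average over these choices and the seed. The statistic depends on the measures $\nu_i$ only through the counts.

**Proposition 2.2 (Simulation bound).** *Let $g$ take values in the unit ball of a Euclidean space, and let every step have congestion at most $\Lambda$. Then*

$$\mathbb E\,\widehat g=\mathbb E^\circ\Big[g\prod_{i=1}^q\bar w\big(m\nu_i(A_i)\big)\Big],\tag{2.2}$$

$$\big(\mathbb E\|\widehat g-\mathbb E\widehat g\|^2\big)^{1/2}\le5q\,e^{2qb}\sqrt{\Lambda/m}.\tag{2.3}$$

*Proof.* Given $n_i(A)$, the points in $A$ are independent with law $\nu_i(\cdot\mid A)$. Hence

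$$\bar K_i(\mathsf h,x):=\mathbb E\widehat K_i(\mathsf h,x)=\bar w(m\nu_i(A))\,\nu_i(x\mid A),$$

read as zero if $\nu_i(A)=0$. Independence of the $q$ samples gives (2.2).

For (2.3), write

$$\widehat g-\mathbb E\widehat g=\sum_{i=1}^q\sigma\bar K_1\cdots\bar K_{i-1}(\widehat K_i-\bar K_i)f_i,\qquad f_i:=\widehat K_{i+1}\cdots\widehat K_q\,g.$$

Fix $i$ and condition on the samples after the $i$th. The $i$th term is then $G-\mathbb EG$, where $G=\sigma\bar K_1\cdots\bar K_{i-1}\widehat K_if_i$ is a function of $n_i$. We have $\|f_i\|\le e^{(q-i)b}$. The signed measure $\sigma\bar K_1\cdots\bar K_{i-1}$ is bounded in absolute value by $e^{(i-1)b}$ times the ideal law of the history.

If the query set holds $j$ sample points, then $\widehat K_if_i$ is $w(j)$ times an average of $j$ values of $f_i$. Adding one point to that set changes it by at most

$$\Big(|w(j+1)-w(j)|+\frac{2|w(j+1)|}{j+1}\Big)\sup\|f_i\|\le\frac{3e^{2b}}{j+1}\sup\|f_i\|.$$

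Let $D_xG$ be the change in $G$ when $n_i(x)$ increases by one. Since $q+1\le2q$,

$$\|D_xG\|\le3e^{2qb}\,\mathbb E^\circ\frac{\mathbf 1\{x\in A_i\}}{n_i(A_i)+1},$$

where $\mathbb E^\circ$ acts only on $A_i$. For $Y\sim\mathrm{Poi}(\lambda)$ one has $\mathbb E(Y+1)^{-2}\le2/\lambda^2$. Minkowski's inequality therefore gives

$$\mathbb E\|D_xG\|^2\le18e^{4qb}\kappa_i(x)^2/m^2.$$

The Poisson Poincaré inequality [13, Chapter 18], applied to each coordinate, now yields

$$\mathbb E\|G-\mathbb EG\|^2\le\sum_xm\nu_i(x)\,\mathbb E\|D_xG\|^2\le\frac{18e^{4qb}\Lambda}{m}.$$

Summing the $L^2$ norms over $i$ proves (2.3). □

### 2.3 From bounded queries to $k/\log k$ samples

The algorithm used for transport will have bounded congestion. For Lipschitz functionals, no congestion hypothesis is needed.

**Theorem 2.3 (Query-to-sample conversion).** *Let $q\ge1$, $\varepsilon\in(0,1/2]$ and $k\ge2$. Let $F$ map laws on $\{1,\dots,k\}$ to $[0,1]$, with $|F(\mu)-F(\nu)|\le\|\mu-\nu\|_1$. Suppose that a $q$-query algorithm has outputs in $[0,1]$. Suppose also that its mean output is within $\varepsilon$ of $F(\mu)$ whenever all queries are answered from a law $\mu$ of full support.*

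*Then an estimator based on at most $C_{q,\varepsilon}\,k/\log k$ independent draws from $\mu$ satisfies*

$$\sup_\mu\mathbb E|\widehat F-F(\mu)|\le5\varepsilon.$$

*Proof.* For bounded $k$, use the plug-in estimator. So let $k\to\infty$; all asymptotic bounds below depend only on $q$ and $\varepsilon$. Put

$$\tau_i=k^{-4^{-i}},\qquad\Lambda_i=\frac{k\tau_i}{\varepsilon},\qquad\rho=\log\frac{4q}{\varepsilon},\qquad m=\frac{8q\rho^24^q}{\varepsilon}\cdot\frac k{\log k},\qquad\lambda_0=\frac{m\varepsilon}k.$$

Thus $\tau_i=\tau_{i+1}^4$ and $e^{2qb}=\tau_q^{-1/4}$.

Let $\nu_0(x)=\mu(x)+\varepsilon/k$. We construct $\nu_0\le\nu_1\le\dots\le\nu_q$, with each $\nu_i-\mu$ known, so that step $i$ has congestion at most $\Lambda_i$. Counts of intensity $m\nu_i$ are obtained by adding synthetic counts to a fresh Poisson sample from $\mu$. Every query has $m\nu_i(A_i)\ge\lambda_0$, so the product in (2.2) lies in $[1-\varepsilon,1+\varepsilon]$.

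Suppose that $\nu_0,\dots,\nu_{i-1}$ have been constructed, and define the probability vector

$$v(x):=\mathbb E^\circ\frac{\mathbf 1\{x\in A_i\}}{|A_i|}.$$

For $i=1$ it is known, and we put $\widehat v=v$. For $i>1$, estimate it by Proposition 2.2, applied to the first $i-1$ steps with fresh samples. Then $v/2\le\mathbb E\widehat v\le3v/2$ coordinatewise. The right side of (2.3) is

$$O\big(\tau_q^{-1/4}\tau_{i-1}^{1/2}\sqrt{\log k}\big)=o(\tau_i).$$

With probability $1-o(1)$, the set $S=\{x:\widehat v(x)>\tau_i/4\}$ therefore contains $\{x:v(x)>\tau_i\}$ and has at most $12/\tau_i$ elements. Set

$$\nu_i=\nu_{i-1}+\Lambda_i^{-1}\mathbf 1_S.$$

For $x\in S$ we have $\kappa_i(x)\le1/\nu_i(x)\le\Lambda_i$. For $x\notin S$ we have $\kappa_i(x)\le(k/\varepsilon)v(x)\le\Lambda_i$. This completes the induction, and the added masses satisfy

$$\|\nu_q-\nu_i\|_1\le\frac{12q\varepsilon}{k\tau_{i+1}^2}\qquad(0\le i<q).$$

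The laws $\nu_i(\cdot\mid A)$ and $\nu_q(\cdot\mid A)$ differ in total variation by at most $(\nu_q-\nu_i)(A)/\nu_i(A)$. Hence the ideal run on $(\nu_1,\dots,\nu_q)$ can be coupled to the run on $(\nu_q,\dots,\nu_q)$, with failure probability at most

$$\sum_{i<q}\Lambda_i\|\nu_q-\nu_i\|_1\le12q\sum_{i<q}\tau_i^{1/2}=o(1).$$

The normalization of $\nu_q$ is within $2\varepsilon+o(1)$ of $\mu$ in $\ell_1$. Thus $|\mathbb E^\circ g-F(\mu)|\le3\varepsilon+o(1)$.

Compute $\widehat g$ from fresh samples and clip it to $[0,1]$. Before clipping, its bias for $\mathbb E^\circ g$ is at most $\varepsilon$, and (2.3) makes its standard deviation $o(1)$. At most $q^2$ Poisson samples of mean size $m$ were used, so $2q^2m$ observations suffice with probability $1-o(1)$. The total risk is at most $4\varepsilon+o(1)$. □

**Remark 2.4 (Connection with sample-based testing).** Fischer, Lachish and Vasudev [8] and Dall'Agnol, Gur and Lachish [5] convert local algorithms on strings into sample-based ones. The separate treatment of frequently queried points comes from that setting. Here a query answer is not contained in a typical sample at all, and is recovered only in expectation.

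## 3 Sparse stochastic concave programs

Let $\Omega$ be a finite set of scenarios and $\mathcal H$ a finite set of coordinates. Each $\omega\in\Omega$ has a known function

$$\varphi_\omega:[0,1]^{\mathcal H}\to[-1,1].$$

It is concave, $1$-Lipschitz for the Euclidean norm, and depends only on the coordinates in a set $H(\omega)$ with $|H(\omega)|\le s$. For a law $\mu$ on $\Omega$, put

$$\Phi(z):=\sum_\omega\mu(\omega)\varphi_\omega(z),\qquad V(\mu):=\max_z\Phi(z),\qquad B_h:=\{\omega:h\in H(\omega)\}.$$

A coordinate $h$ is *active* if $\mu(B_h)>0$. One coordinate may occur in arbitrarily many scenarios.

**Theorem 3.1 (The $k/\log k$ law for sparse programs).** *There is an absolute constant $K$ with the following property. Let $s,k\ge2$ and $\varepsilon\in(0,1)$. If*

$$N\ge s^{Ks/\varepsilon^2}\,\frac k{\log k},$$

*then an estimator based on $N$ independent draws from $\mu$ satisfies $\mathbb E|\widehat V-V(\mu)|\le\varepsilon$ for every $\mu$ with at most $k$ active coordinates.*

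Optimal losses can be estimated with sublinearly many samples in linear models, under conditions on the design covariance [12]. Theorem 3.1 assumes sparse scenarios instead, and places no condition on their frequencies.

### 3.1 A local ascent algorithm

The next lemma combines the standard analysis of stochastic approximation [14] with the local evaluation of a parallel algorithm, as in Parnas and Ron [18].

**Lemma 3.2 (Local ascent).** *Let $T\ge2$ and $q=s^T$. There is a $q$-query algorithm, independent of $\mu$, with output $g\in[-1,1]$. When all its queries are answered from $\mu$:*

*(i) $0\le V(\mu)-\mathbb E^\circ g\le\sqrt{s/T}$;*

*(ii) every step has congestion at most $q$;*

*(iii) if there are at most $k$ active coordinates and $0<a\le1$, then the probability of querying a set of mass less than $a$ is at most $qka$.*

*Proof.* Choose supergradients $u_\omega(z)$ of $\varphi_\omega$ that have norm at most $1$, are supported on $H(\omega)$, and depend only on $z|_{H(\omega)}$. They exist because $\varphi_\omega$ has a concave $1$-Lipschitz extension to $\mathbb R^{H(\omega)}$.

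For $0\le t<T$ and each active $h$, let $\omega_{t,h}\sim\mu(\cdot\mid B_h)$, independently. Set $z^0=0$ and $\eta=\sqrt{s/T}$. Update all active coordinates simultaneously by

$$z^{t+1}_h=\operatorname{clip}_{[0,1]}\big(z^t_h+\eta\,u_{\omega_{t,h}}(z^t)_h\big).$$

Let $z^*$ maximize $\Phi$, and put $R_t=\sum_h\mu(B_h)\,\mathbb E(z_h^t-z_h^*)^2$. Then $R_0\le\sum_h\mu(B_h)\le s$. The weight $\mu(B_h)$ cancels the normalization of the conditional law, so

$$\begin{aligned}R_{t+1}&\le R_t+2\eta\,\mathbb E\sum_\omega\mu(\omega)\langle u_\omega(z^t),z^t-z^*\rangle+\eta^2\\&\le R_t-2\eta\big(V(\mu)-\mathbb E\Phi(z^t)\big)+\eta^2.\end{aligned}$$

Let $\theta$ be uniform on $\{0,\dots,T-1\}$ and let $\omega_*\sim\mu$, independently of everything else. Summing over $t$ proves (i) for $g=\varphi_{\omega_*}(z^\theta)$.

To compute $g$, take $\theta$ as the seed, query $\Omega$ to obtain $\omega_*$, and set $S_\theta=H(\omega_*)$. For $t=\theta-1,\dots,0$, query $\omega_{t,h}$ for each $h\in S_{t+1}$, and set

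$$S_t=\bigcup_{h\in S_{t+1}}H(\omega_{t,h})\supset S_{t+1}.$$

These draws and $z^t|_{S_t}$ determine $z^{t+1}|_{S_{t+1}}$, so the queries determine $g$. There are at most $1+s+\dots+s^{T-1}\le q$ of them. Pad with queries to $\Omega$. Every queried $B_h$ contains an earlier answer and so has positive mass.

Given $\theta$, we claim that

$$\mathbb P(h\in S_t)\le s^{\theta-t}\mu(B_h).$$

This is an equality for $t=\theta$. The set $S_{t+1}$ is independent of the draws $\omega_{t,\cdot}$. By downward induction,

$$\mathbb P(h\in S_t)\le\sum_{h'\text{ active}}\mathbb P(h'\in S_{t+1})\frac{\mu(B_h\cap B_{h'})}{\mu(B_{h'})}\le s^{\theta-t-1}\sum_{h'}\mu(B_h\cap B_{h'})\le s^{\theta-t}\mu(B_h).$$

The expected number of queries made for $h$ is therefore at most $(1+s+\dots+s^{T-2})\mu(B_h)$. Summing over the active $h$ with $\mu(B_h)<a$ gives (iii). A scenario lies in at most $s$ of the sets $B_h$, so $\kappa_i\le1+s(1+s+\dots+s^{T-2})\le q$. This is (ii). □

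### 3.2 Proof of Theorem 3.1

Put $\delta=\varepsilon/8$, $T=\lceil s/\delta^2\rceil$ and $q=s^T$. Apply Proposition 2.2 to the algorithm of Lemma 3.2, with all $\nu_i=\mu$ and

$$\rho=\log\frac{4q}\delta,\qquad m=\frac{25q^3\rho^2}{\delta^2}\cdot\frac k{\log k},\qquad a=\frac\delta{qk},\qquad\lambda_0=ma.$$

The ideal mean is within $\delta$ of $V(\mu)$. A set of mass below $a$ is queried with probability at most $\delta$. Thus (2.1) and (2.2) give

$$|\mathbb E\widehat g-\mathbb E^\circ g|\le\delta+3\delta.$$

Moreover $2qb=2\delta\log k/(25q)\le\frac14\log k$. By (2.3), the standard deviation of $\widehat g$ is at most

$$5qk^{1/4}\sqrt{q/m}=\frac\delta\rho\Big(\frac{\log k}{\sqrt k}\Big)^{1/2}\le\delta.$$

The construction uses $\mathrm{Poi}(qm)$ observations. If $N\ge qm/\delta$, they are available with probability at least $1-\delta$. Output $\widehat g$ clipped to $[-1,1]$ in that case, and $0$ otherwise. The risk is at most $\delta+4\delta+\delta+2\delta=\varepsilon$.

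Finally $1/\delta\le q$, so $qm/\delta\le q^{O(1)}k/\log k$. This is the stated sample size. □

## 4 Hub systems and the upper bounds

### 4.1 The Kantorovich dual as a sparse program

**Definition 4.1 (Hub system).** An *$(s,\delta)$-hub system* on $X$ assigns to each $x$ a set $H(x)$ of at most $s$ abstract hubs, with labels $a(x,h)\in[0,1]$, such that for all $x,y\in X$,

$$d_X(x,y)\le\min\Big\{1,\ \min_{h\in H(x)\cap H(y)}\big(a(x,h)+a(y,h)\big)\Big\}\le d_X(x,y)+\delta.$$

**Theorem 4.2 (Hub law).** *Let $X$ have an $(s,\delta)$-hub system, where $0<\delta<1$, and let $k\ge2$. If*

$$N\ge\exp\big(K's\delta^{-3}\log(4s/\delta)\big)\frac k{\log k},$$

*with $K'$ an absolute constant, then there is an estimator with*

$$\mathbb E|\widehat T-W_p(P,Q)^p|\le3p\delta$$

*for all $P,Q$ with at most $k$ atoms each. Consequently $W_p$ can be estimated with risk at most $(3p\delta)^{1/p}$.*

*Proof.* Let $a^+(x,h)$ be $a(x,h)$ rounded up to a multiple of $\delta$. Its possible values form a set $\mathcal U$ of size at most $3/\delta$. Introduce a coordinate $\star$ and coordinates $(h,u)$ for $u\in\mathcal U$. Put

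$$H_0(x)=\{\star\}\cup\{(h,a^+(x,h)):h\in H(x)\},\qquad H_1(y)=\{\star\}\cup\big(H(y)\times\mathcal U\big).$$

Both sets have at most $4s/\delta$ elements. Define prices and a cost by

$$b(y,\star)=1,\qquad b(y,(h,u))=\min\{1,u+a(y,h)\}^p,\qquad c(x,y)=\min_{j\in H_0(x)\cap H_1(y)}b(y,j).$$

Then $d_X^p\le c\le d_X^p+2p\delta$. Hence the optimal transport value $T_c(P,Q)$ for the cost $c$ is within $2p\delta$ of $W_p^p$.

We claim that

$$T_c(P,Q)=\max_{0\le z\le1}\Big\{\sum_xP(x)\min_{j\in H_0(x)}z_j+\sum_yQ(y)\min_{j\in H_1(y)}\big(b(y,j)-z_j\big)\Big\}.\tag{4.1}$$

For every $z$, the two minima add up to at most $c(x,y)$. They form a feasible dual pair, so the right side is at most $T_c$.

Conversely, take optimal dual potentials $(f,g)$ that are $c$-transforms of each other, normalized by $\max f=1$. Since $0\le c\le1$, we have $0\le f\le1$ and $g\le0$. Put

$$z_j=\max\{f(x):j\in H_0(x)\},$$

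with $z_j=0$ if there is no such $x$. The first minimum in (4.1) is at least $f(x)$. Let $j\in H_1(y)$. If some $x$ attains $z_j$, then $b(y,j)-z_j\ge c(x,y)-f(x)\ge g(y)$. If there is no such $x$, then $b(y,j)-z_j\ge0\ge g(y)$. This proves (4.1).

Now let $\Omega$ be two disjoint copies of $X$, with $\mu=P/2$ on the first and $\mu=Q/2$ on the second. Coin flips turn the two samples into $N$ draws from $\mu$. The minima in (4.1) are concave and $1$-Lipschitz, and take values in $[-1,1]$. They define a program with value $V(\mu)=T_c/2$, sparsity at most $4s/\delta$, and at most $8sk/\delta$ active coordinates.

Theorem 3.1 at accuracy $\delta/2$ gives the first claim. For the second, clip $\widehat T$ to $[0,1]$, and use $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$ and Jensen's inequality. □

### 4.2 Tree covers and weak coloring orders

A *tree cover with stretch $1+\delta$* is a family of edge-weighted trees, each containing the given points, such that

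$$d_G(x,y)\le\min_id_{T_i}(x,y)\le(1+\delta)\,d_G(x,y).$$

We use two published results.

**(TC)** *For every graph $F$ and $\delta\in(0,1)$ there is $t(F,\delta)<\infty$ such that every connected edge-weighted graph with no $F$-minor has a tree cover with stretch $1+\delta$ and at most $t(F,\delta)$ trees.* This is due to Chang, Conroy, Le, Milenković, Solomon and Than [4].

**(WC)** *If $\mathcal G$ has bounded expansion, then for each $r$ there is $s(r)<\infty$ such that every $G\in\mathcal G$ has a vertex order with the following property. For each $x$, at most $s(r)$ vertices $h$ are the least vertex on some path from $x$ to $h$ with at most $r$ edges.* This is due to Zhu [23]; see also [15].

**Lemma 4.3 (From trees to hubs).** *Let $0<\delta<1$. A cover by $t$ trees with stretch $1+\delta/3$ gives a $(6t/\delta,\delta)$-hub system for $\min(d_G,1)$.*

*Proof.* Put $\gamma=\delta/3$. Root each tree, and mark all points, including points inside edges, whose depth is a multiple of $\gamma$. Let $H(x)$ consist of the marked ancestors of $x$ within distance $1$, in all $t$ trees. Label them by tree distance. Then $|H(x)|\le t(1+1/\gamma)\le6t/\delta$.

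The sum of two labels at a common hub is at least $d_G(x,y)$. Suppose that $d_{T_i}(x,y)+2\gamma\le1$. The first marked point at or above the lowest common ancestor of $x,y$ is then a common hub, and its labels sum to at most $d_{T_i}(x,y)+2\gamma$. In all cases, the middle expression in Definition 4.1 is at most

$$\min\{1,(1+\gamma)d_G(x,y)+2\gamma\}\le\min\{1,d_G(x,y)\}+\delta.\qquad\square$$

*Proof of Theorem 1.1(a).* Put $\delta=\varepsilon^p/(3p)$. Apply (TC) and Lemma 4.3 to each connected component, using different hubs for different components. Then apply Theorem 4.2. □

*Proof of Theorem 1.2(a).* Let $H(x)$ be the set of vertices $h$ described in (WC), and let $a(x,h)=d_G(x,h)$. Edges have length $1/r$, so these labels are at most $1$. If $d_G(x,y)\le1$, the least vertex on a shortest path from $x$ to $y$ is a common hub whose labels sum to $d_G(x,y)$. This is an $(s(r),0)$-hub system. Apply Theorem 4.2 with $\delta=\varepsilon^p/(3p)$. □

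**Remark 4.4 (Catalogs and covers).** The tree catalogs of [1, Section 6.3] choose one tree for the entire transport plan. A tree cover lets each unit of mass choose its own tree. The resulting value is no longer a sum or a minimum of total variations, which is why Theorem 3.1 is needed. Weak coloring orders are used in a similar way for distance sketches in [7], where bounded expansion is also the dividing line.

## 5 The dense-graph obstruction

The lower bound has two layers. The first hides whether a vertex is empty, by the moment matching familiar from [20, 22]. The second arranges these hidden vertices so that no correlation of order at most $D$ reveals the transport value. The two effects multiply, and the required sample size grows by a factor of order $D$.

### 5.1 Two moment-matching lemmas

The nodes in the first lemma are a variant of those in Špalek's dual polynomial for OR [19].

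**Lemma 5.1 (A hidden atom at zero).** *There is an absolute constant $C_0$ with the following property. For every integer $L\ge2$ there are numbers $\beta,\bar u$ and laws $(\pi_\tau)_{|\tau|\le1}$ on $\{0,1,\dots,L^2\}$, all with mean $\bar u$, such that*

$$\pi_\tau(0)=\beta(1+\tau),\qquad1\le\bar u+\beta\le C_0\beta.$$

*For $\lambda=1/(4eL)$, their Poisson mixtures have the form*

$$\sum_u\pi_\tau(u)\,\mathrm{Poi}(\lambda u)=\Pi+\tau E,$$

*where $\Pi$ is a probability law and $\|E\|_1\le2^{-L}$.*

*Proof.* On the nodes $\{j^2:0\le j\le L\}\cup\{2,3\}$, let $\psi(u)$ be proportional to $\prod_{u'\ne u}(u-u')^{-1}$, with $\psi(0)=1$. These are divided-difference weights, so $\sum_u\psi(u)u^j=0$ for $0\le j\le L$. For $1\le j\le L$,

$$|\psi(j^2)|=\frac{12\,L!^2}{(L-j)!\,(L+j)!\,|j^2-2|\,|j^2-3|}\le\frac{12}{|j^2-2|\,|j^2-3|}.$$

For $u\in\{2,3\}$, we have $|\psi(u)|=(6/u)\prod_{j=1}^L|1-u/j^2|^{-1}$, which is bounded in $L$. Hence $\sum_u(1+u)|\psi(u)|\le C_0$.

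Set $\beta=1/\sum_u|\psi(u)|$ and $\pi_\tau=\beta(|\psi|+\tau\psi)$. These are probability laws with a common mean and the required atom at zero. Also $\bar u+\beta=\beta(1+\sum_uu|\psi(u)|)\le C_0\beta$. Since $\pi_0$ puts mass $1-\beta$ on positive integers, $\bar u\ge1-\beta$.

In the convolution algebra $\ell_1(\mathbb N)$, one has $\mathrm{Poi}(y)=\exp\{y(\delta_1-\delta_0)\}$. The terms of order at most $L$ cancel in $E=\beta\sum_u\psi(u)\mathrm{Poi}(\lambda u)$. Therefore

$$\|E\|_1\le\sum_{j>L}\frac{(2\lambda L^2)^j}{j!}\le\sum_{j>L}2^{-j}=2^{-L}.\qquad\square$$

**Lemma 5.2 (A hidden sign flip).** *For every $D\ge1$ there are an integer $n$ and two random functions $\tau^0,\tau^1:\{0,1\}^n\to[-1,1]$ such that:*

*(i) $\mathbb E\prod_{l\le j}\tau^0(c_l)=\mathbb E\prod_{l\le j}\tau^1(c_l)$ for all $j\le D$ and all $c_1,\dots,c_j$, not necessarily distinct;*

*(ii) every value of either function has mean $0$ and second moment $1/2$;*

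*(iii) $|\tau^0(c)-\tau^0(c')|\le1/8$ whenever $c,c'$ differ in one coordinate;*

*(iv) with probability at least $0.99$, some $i$ satisfies $\tau^1(c\oplus e_i)=-\tau^1(c)$ for all $c$.*

*Proof.* Choose $2D+1$ distinct points $t_j\in[-1/8,1/8]$. A trigonometric polynomial $f$ of degree at most $D$ is determined by its values there. Thus $f(\pi)=\sum_j\alpha_jf(t_j)$, with real coefficients independent of $f$ that sum to $1$.

Let $\zeta_0$ be uniform on the $t_j$. For small $\gamma>0$,

$$\zeta_1:=\zeta_0+\gamma\Big(\delta_\pi-\sum_j\alpha_j\delta_{t_j}\Big)$$

is a probability law with the same Fourier coefficients as $\zeta_0$ up to order $D$. Choose $n$ with $(1-\gamma)^n\le0.01$. For $\iota\in\{0,1\}$, put

$$\tau^\iota(c)=\cos\Big(\vartheta+\sum_{i=1}^nz_ic_i\Big),$$

where $\vartheta$ is uniform on $[0,2\pi]$, each $z_i$ has law $\zeta_\iota$, and all are independent. A product of at most $D$ such cosines has degree at most $D$ in each $z_i$, which gives (i). The uniform phase gives (ii), and the support of $\zeta_0$ gives (iii). Any $i$ with $z_i=\pi$ gives (iv). □

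### 5.2 Hard instances from a dense graph

**Theorem 5.3 (Dense-graph lower bound).** *There is an absolute constant $c_1>0$ with the following property. For every $D\ge1$ there is $\Delta$ such that, if $J$ has average degree at least $4\Delta$, then for all sufficiently large $k$ some disjoint union $J^*$ of subgraphs of $J$ has at most $k$ vertices and satisfies*

$$N_p(X,k,c_1/p)>\frac{Dk}{200\log k}\qquad(p\ge1).$$

*Here $X$ is $J^*$ with edge lengths $1/2$ and distances truncated at $1$.*

*Proof.* Take $n$ from Lemma 5.2. Choose an integer $\Delta$ with $2\sqrt{2^n/\Delta}\le0.05/C_0$. Apply Lemma 5.1 with $L=\lceil(\log_2k)/D\rceil$, and note that $\beta\ge1/C_0$.

The graph $J$ contains a bipartite subgraph of minimum degree at least $\Delta$. Call its larger side $A$ and its other side $B$. Delete edges until every vertex of $A$ has degree exactly $\Delta$. Give $b\in B$ the supply

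$$S(b)=\beta\deg(b)/\Delta,\qquad\text{so that}\qquad\sum_bS(b)=\beta|A|.$$

*Step 1: a gap in maximum flow.* Given a coloring $c:A\cup B\to\{0,1\}^n$, let $J_c$ keep the edges whose endpoint colors differ in at most one coordinate.

Under hypothesis $\iota\in\{0,1\}$, draw $\tau=\tau^\iota$. Then draw $U_a\sim\pi_{\tau(c(a))}$ independently for $a\in A$. Give $a$ the demand $\mathbf 1\{U_a=0\}$. Let $\mathsf F$ be the maximum flow along the edges of $J_c$ that respects the supplies and demands. We show that some coloring satisfies

$$\mathbb E_0\mathsf F\le0.8\,\beta|A|,\qquad\mathbb E_1\mathsf F\ge0.94\,\beta|A|.\tag{5.1}$$

Write $\tau_v=\tau(c(v))$. Under hypothesis $0$, every edge $ab$ of $J_c$ satisfies

$$\frac{1+\tau_b}2+\frac{1-\tau_a}2\ge\frac{15}{16}.$$

Summing this inequality against a maximum flow gives

$$\frac{15}{16}\mathsf F\le\sum_bS(b)\frac{1+\tau_b}2+\sum_a\mathbf 1\{U_a=0\}\frac{1-\tau_a}2.$$

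By Lemma 5.2(ii), the right side has mean $(\frac12+\frac14)\beta|A|$. This proves the first bound in (5.1), for every coloring.

For the second bound, color the vertices independently and uniformly. Condition on a function $\tau^1$ that flips sign in direction $i$. On each edge $ab$, place the tentative flow

$$\frac{2^{n-1}}\Delta\,\mathbf 1\{U_a=0\}\,\mathbf 1\{c(a)\oplus c(b)\in\{0,e_i\}\}.$$

It is supported on $J_c$.

Given $c(a)$ and $U_a$, the total at $a$ has mean $\mathbf 1\{U_a=0\}$ and variance at most $2^n/\Delta$. Given $c(b)$, the terms at $b$ are independent. Each is nonzero with probability

$$2^{-n}\beta\big[(1+\tau_b)+(1-\tau_b)\big]=2^{1-n}\beta.$$

The total at $b$ thus has mean $S(b)$ and variance at most $2^n\deg(b)/\Delta^2$. In particular, the whole tentative flow has mean $\beta|A|$.

By Cauchy–Schwarz and $|B|\le|A|$, the expected total excess over all supplies and demands is at most $2|A|\sqrt{2^n/\Delta}\le0.05\,\beta|A|$. Discarding at most this excess leaves a feasible flow. Averaged over colorings, therefore,

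$$\mathbb E_1\mathsf F\ge0.99\cdot0.95\,\beta|A|\ge0.94\,\beta|A|.$$

Fix a coloring that attains at least the average.

*Step 2: a gap in transport cost.* Let $J^*$ consist of

$$R=\big\lfloor(k-1)/(|A|+|B|)\big\rfloor$$

copies of $J_c$ and one isolated vertex. Draw $\tau$ and $(U_a)$ independently in each copy. Put $Z=R|A|(\bar u+\beta)$, so that $Z\ge R|A|\ge k/3$ for large $k$. Define

$$\widetilde P(a)=U_a/Z,\qquad\widetilde P(b)=S(b)/Z,\qquad Q(a)=1/Z,\qquad Q(b)=0.$$

Place the remaining mass of $Q$ on the isolated vertex, and let $P$ be the normalization of $\widetilde P$.

A move from $P$ to $Q$ costs $0$ from $a$ to itself, $2^{-p}$ along an edge from $b$ to $a$, and $1$ otherwise. Reassigning mass of $Q(a)$ from an edge to the zero-cost move can only help. Hence

$$W_p(P,Q)^p=1-\sum_a\min\{P(a),Q(a)\}-(1-2^{-p})\,\mathrm{flow}(P,Q),\tag{5.2}$$

where the maximum flow has supplies $P(b)$ and demands $(Q(a)-P(a))_+$. The right side is Lipschitz in $P$ for the $\ell_1$ norm.

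The copies are independent, $R\asymp k$, and $U_a\le L^2=O(\log^2k)$. Chebyshev's inequality shows that $\widetilde P$ has total mass $1+o_{\mathbb P}(1)$. It also shows that both sums in (5.2), evaluated at $\widetilde P$, concentrate around their means. Thus, under hypothesis $\iota$,

$$W_p(P,Q)^p=t_\iota+o_{\mathbb P}(1),\qquad t_\iota=1-\frac{1-\beta+(1-2^{-p})\,\mathbb E_\iota\mathsf F/|A|}{\bar u+\beta}.$$

By (5.1) and Lemma 5.1, $t_0-t_1\ge0.07/C_0$.

*Step 3: indistinguishability.* Observe independent counts $\mathrm{Poi}(\lambda Z\widetilde P(x))$, where $\lambda=1/(4eL)$. The law $Q$, and the law of the counts on the copies of $B$, are the same under both hypotheses. In one copy, the counts on $A$ have law

$$\mathbb E_\iota\bigotimes_{a\in A}(\Pi+\tau_aE).$$

Expand the product. By Lemma 5.2(i), all terms with at most $D$ factors $E$ agree under the two hypotheses. The laws of the complete observation therefore differ in $\ell_1$ by at most

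$$R\,2^{|A|+1}\,2^{-L(D+1)}\le2^{|A|+1}k^{-1/D}\longrightarrow0.\tag{5.3}$$

Set $c_1=0.01/C_0$. Suppose that an estimator with $N\le Dk/(200\log k)$ samples has risk at most $c_1/p$. For large $k$, we have $L\le3(\log k)/D$ and hence $N\le\lambda Z/2$. With probability $1-o(1)$, the Poisson observation then supplies $N$ independent draws from $P$. Draws from $Q$ can be generated.

Clip the estimator to $[0,1]$. Its $p$th power estimates $W_p^p$ with mean error at most $c_1$, and so misses by more than $3c_1$ with probability at most $1/3$. Since $t_0-t_1\ge7c_1$, thresholding at $(t_0+t_1)/2$ gives a test with error at most $1/3+o(1)$ under each hypothesis. This contradicts (5.3). □

### 5.3 Proof of the converses

Put $c_0=c_1/2$.

*Proof of Theorem 1.2(b).* For some $r_0$, the depth-$r_0$ topological minors of members of $\mathcal G$ have unbounded average degree. Sort the edges of each such minor by the length of the path that represents them. By the pigeonhole principle and closure under subgraphs, there is a fixed $\ell\le r_0$ with the following property. For graphs $J$ of arbitrarily large average degree, $\mathcal G$ contains the graph obtained by replacing every edge of $J$ by a path with exactly $\ell$ edges.

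By the closure assumptions, the same subdivision of the graph $J^*$ in Theorem 5.3 also belongs to $\mathcal G$. With edge lengths $1/(2\ell)$, its branch vertices carry exactly the metric of that theorem. So, for $r=2\ell$ and every $D$,

$$N^{(r)}_{\mathcal G,p}(k,c_0/p)>\frac{Dk}{200\log k}$$

for all large $k$. □

*Proof of Theorem 1.1(b).* Let $X$ be a space from Theorem 5.3, with $J$ a large complete graph. Some $G\in\mathcal G$ has the complete graph on $X$ as a minor, with disjoint connected branch sets $(V_x)_{x\in X}$.

Give length $\gamma$ to the edges inside a branch set, length $d_X(x,y)$ to the edges between $V_x$ and $V_y$, and length $1$ to all other edges. Choose one vertex in each branch set. The truncated distance between the vertices chosen for $x$ and $y$ lies between $d_X(x,y)$ and $d_X(x,y)+\gamma|V(G)|$.

For small $\gamma$, every $W_p$ value thus changes by at most $c_0/p$. An estimator on $G$ with risk $c_0/p$ would give one on $X$ with risk $c_1/p$. Theorem 5.3 applies for every $D$, which proves the claim. □

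## 6 Scope and the remaining problem

The finite problem in [1] concerns a Euclidean grid with $N\log N$ sites. Theorem 4.2 handles any one scale of that problem, with an arbitrarily small constant in the error.

**Corollary 6.1 (One Euclidean scale).** *Fix $d\ge1$, $p\ge1$ and $\varepsilon\in(0,1)$, and let $0<h\le1$. If $N\log N\ge C_{d,p,\varepsilon}h^{-d}$, then the optimal transport value for the cost $\min(\|x-y\|_2,h)^p$ can be estimated with risk at most $\varepsilon h^p$, uniformly over all laws $P,Q$ on $[0,1]^d$.*

*Proof.* Put $\delta=\varepsilon/(4p)$. Round to a grid with $2\le k\le C_{d,\delta}h^{-d}$ points, moving each point by at most $\delta h/2$. The cost changes by at most $p\delta h^p$.

For the metric $\min(\|x-y\|_2/h,1)$, the grid points within distance $h$ of $x$ form a $(C_{d,\delta},0)$-hub system. The hypothesis on $N$ implies the sample size required by Theorem 4.2, which contributes an error of at most $3p\delta h^p$. □

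The untruncated conjecture [1, Conjecture 26.4] asks for an error that vanishes relative to the diameter. Our results do not decide it, because the constant in Theorem 4.2 is exponential in a power of the inverse accuracy. The same limitation leaves a quantitative question on graphs.

**Problem 6.2 (Dependence on accuracy).** *Determine the growth, as $\varepsilon\downarrow0$, of*

$$\limsup_{k\to\infty}\frac{\log k}k\,N^{\rm wt}_{\mathcal G,1}(k,\varepsilon)$$

*for planar graphs and for graphs of fixed treewidth. By Theorem 1.1 this quantity is finite. Is it polynomial in $1/\varepsilon$?*
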